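# Divergence Kernels and Their Best Positive Semi-definite Repairs via Poisson Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines on probability distributions are often built from divergences, and the resulting Gram matrices are then repaired to make them positive semi-definite (PSD). We determine what any such repair can guarantee. We treat all kernels that depend on two distributions only through the law of their likelihood ratio and are continuous in that law while the log-ratio stays bounded. These include all continuous functions of finitely many Kullback–Leibler, Rényi and $f$-divergences. Suppose that on every finite list of distributions the Gram matrix is entrywise within $\varepsilon$ of some PSD matrix. We prove that one fixed PSD kernel is then within $\varepsilon$ everywhere, and that it can be taken to be a mixture of finite products of the complex-order Rényi integrals $\int p^{1/2+it}q^{1/2-it}$. The repairs may depend on the data in an arbitrary way. The case $\varepsilon=0$ classifies all PSD kernels of this kind. Parallel theorems hold for Euclidean embeddings and for indefinite kernels with bounded features. In particular, the only PSD continuous functions of finitely many Rényi divergences of positive real order are power series in the Bhattacharyya coefficient.

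## 1 Introduction

Many learning problems have inputs that are best described as probability distributions. An image can be viewed as a distribution of local features, and a region of a fluid as a distribution of velocities. Divergences are natural tools for comparing such inputs, because they do not depend on the coordinates of the sample space. Kernel machines, however, need PSD Gram matrices, and many divergences do not supply them.

Sutherland, Xiong, Póczos and Schneider [1] deal with this conflict by projection. They estimate Rényi divergences from sample sets, insert them in a Gaussian kernel, and delete the negative eigenvalues of the joint Gram matrix of the training and test inputs. The method classifies images well, especially at orders near the Kullback–Leibler (KL) case. But the projected matrix changes with the data set, and it does not define a kernel on new inputs.

Three questions follow. Which kernels built from divergences need no repair? Can a repair that sees the whole data set stay closer to the intended kernel than any fixed PSD kernel can? And can repair be avoided by working in a Kreĭn space, an alternative raised in [1]?

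We answer all three, under a mild continuity condition and with error measured entrywise in the worst case over data sets. The answers involve a single family, which we call *spiral kernels*:
$$
K_\mu(p,q)=\operatorname{Re}\int \prod_{j=1}^{n}\Big(\int p^{\frac12+it_j}\,q^{\frac12-it_j}\Big)\,d\mu(t_1,\dots,t_n).
$$
Here $\mu$ is a finite measure on real sequences of arbitrary finite length $n$.

Our main result is a *sandwich theorem*. Prescribe lower and upper bounds for each Gram entry, as continuous functions of divergences. If every data set admits a PSD matrix within these bounds, then a single spiral kernel with $\mu\ge0$ lies within them for all pairs. So these are the only PSD divergence kernels, and no data-dependent repair has a better worst-case error than the best of them.

We then apply the theorem to the *Gaussian–Rényi kernels* of [1]. None is a difference of two bounded PSD kernels. At orders $\alpha\ge1$, no repair has a smaller worst-case error than the constant matrix $1/2$. We also find the exact Euclidean distortion of the symmetrized $\alpha$-divergences for $0<\alpha<1$.

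Finally, for continuous positive densities on a cube, every spiral kernel can be estimated consistently from the nearest-neighbor distances that [1] already computes.

## 2 Related Work

**Divergence kernels.** KL-based kernels appear in Moreno et al. [2], and the Bhattacharyya kernel in Jebara et al. [3]. The nonparametric method of [1] builds on the estimator of Póczos and Schneider [4]. It is observed in [1] that Rényi and KL divergences give indefinite matrices.

**Hilbertian divergences.** The closest earlier classification is due to Fuglede [5]. He showed that the continuous, 1-homogeneous squared Hilbertian distances on the half-line are the mixtures of $|u^{1/2+it}-v^{1/2+it}|^2$. We take the word "spiral" from his work. Hein and Bousquet [6] integrated such distances over the sample space to obtain kernels on probability measures, and [7], [8] turned them into explicit features. These results concern exact representations of additive quantities, which is the case $n=1$ above. We assume neither additivity nor exactness.

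**Other classifications.** Schoenberg [9] characterized the rotation-invariant PSD kernels on the Hilbert sphere as power series in the inner product. Cuturi et al. [10] study kernels that depend on the sum of two measures. Robertson [11] characterizes the $f$-mutual informations that give PSD matrices indexed by random variables, which is a different problem.

**Indefinite kernels.** Luss and d'Aspremont [12] learn a PSD substitute together with the classifier. Ong et al. [13] use reproducing kernel Kreĭn spaces, which require the kernel to be a difference of two PSD kernels. Our theorem applies to every PSD substitute, however chosen, and to every bounded decomposition.

**Symmetrization.** Averaging a feature map over a group to make it invariant is a classical idea; see Aharoni et al. [14] and Bożejko [15]. The relevant group here consists of nonsingular transformations. Giordano and Pestov [16] proved that it is extremely amenable in its weak topology. Neretin [17], [18] studied its Mellin transforms and showed that its continuous bi-invariant functions depend only on the law of a Radon–Nikodym derivative. Averaging in that topology requires continuity, which both KL divergence and an arbitrary repair lack.

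We use an explicit random sketch instead. Its ingredients come from the Poisson representation of Li and El Gamal [19] and the nearly scale-free weights of van Dam and Hayden [20]. We analyze it with the Fock space identity of Last and Penrose [21].

## 3 Formal Problem Setting

### 3.1 Divergence kernels

Let $p,q$ be densities with a common support, with respect to any dominating measure, and suppose $\log(p/q)$ is bounded. Their *overlap measure* $\nu_{p,q}$ on $\mathbb R$ is defined by
$$
\int g\,d\nu_{p,q}=\int\sqrt{pq}\;g\Big(\log\frac pq\Big). \tag{1}
$$
It encodes the law of the likelihood ratio. Any quantity that is unchanged by passing to a sufficient statistic is therefore a function of $\nu_{p,q}$.

Let $\mathcal S_R$ be the set of positive measures on $[-R,R]$ with $\int e^{x/2}d\nu=\int e^{-x/2}d\nu=1$. It is compact in the weak topology. The union $\mathcal S=\bigcup_R\mathcal S_R$ is exactly the set of overlap measures, as one sees by taking $p=e^{x/2}$ and $q=e^{-x/2}$ with respect to $\nu$.

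Equal distributions give the unit mass $\delta$ at zero. The total mass $B(\nu)=\int\sqrt{pq}$ is the Bhattacharyya coefficient. Since $\int\cosh(x/2)\,d\nu=1$, we have $B(\nu)<1$ unless $\nu=\delta$.

Call $F:\mathcal S\to\mathbb R$ *regular* if it is continuous on each $\mathcal S_R$, and write $F(p,q)=F(\nu_{p,q})$. A regular function need not be symmetric, bounded, or continuous in total variation. Examples are
$$
D_f=\int e^{-x/2}f(e^x)\,d\nu,\qquad A_\alpha=\int p^\alpha q^{1-\alpha}=\int e^{(\alpha-1/2)x}\,d\nu,
$$
where $f$ is convex on $(0,\infty)$ with $f(1)=0$. Further examples are the Rényi divergences $R_\alpha=\log A_\alpha/(\alpha-1)$, the KL divergence $R_1=\int xe^{x/2}d\nu$, and continuous functions of finitely many of these.

### 3.2 Repairs and embeddings

A *data set* is a finite list $p_1,\dots,p_T$ of strictly positive probability vectors on a common finite set. Both $T$ and the set are arbitrary. A matrix $G$ lies *between* $L$ and $U$ if
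$$
L(p_i,p_j)\le G_{ij}\le U(p_i,p_j)\qquad\text{for all }i,j.
$$

Besides PSD matrices, we use two other classes, defined through vectors in a real Hilbert space.

- $G$ is *$C$-factorizable* if $G_{ij}=\langle a_i,b_j\rangle$ with $\|a_i\|^2,\|b_j\|^2\le C$. This holds if $G=G_+-G_-$, where $G_\pm$ are PSD and the diagonal of $G_++G_-$ is at most $C$.
- $G$ is *Euclidean* if $G_{ij}=\|a_i-a_j\|^2$.

We call $F$ PSD, or Euclidean, if its matrix on every data set is. We say that $F$ has *bounded features* if these matrices are all $C$-factorizable for one finite $C$. The *repair cost* of $F$ is
$$
e(F)=\sup_{p_1,\dots,p_T}\ \min_{G\text{ PSD}}\ \max_{i,j}|G_{ij}-F(p_i,p_j)|.
$$
Every repair method, including eigenvalue clipping, has worst-case error at least $e(F)$.

## 4 Methods

The proofs of the results in Sections 4 and 5 are in the Appendix.

### 4.1 Spiral Kernels

For $t\in\mathbb R$, let
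$$
M_t(\nu)=\int e^{itx}\,d\nu=\int p^{\frac12+it}q^{\frac12-it}.
$$
Let $\mathbb T=\bigsqcup_{n\ge0}\mathbb R^n$. For $\mathbf t=(t_1,\dots,t_n)$ put $M_{\mathbf t}=\prod_jM_{t_j}$, with the empty product equal to 1. Then $|M_{\mathbf t}|\le B^n$. For a complex measure $\mu$ on $\mathbb T$ with finite total variation $\|\mu\|$, define
$$
K_\mu=\operatorname{Re}\int M_{\mathbf t}\,d\mu(\mathbf t),\qquad\text{and, if }\mu\ge0,\qquad \Delta_\mu=\|\mu\|-K_\mu .
$$
These are regular by dominated convergence.

Call $\mu$ *symmetric* if it is invariant under permutations of coordinates and $\mu(-E)=\overline{\mu(E)}$. Since $M_{-t}=\overline{M_t}$, any $\mu$ can be made symmetric without changing $K_\mu$. The integral is then already real.

A unit mass at $0\in\mathbb R^n$ gives $B^n$. A Cauchy law of scale $1/2$ on $\mathbb R^1$ gives $\int\min(p,q)$. The law of a Poisson process with finite even intensity $\Lambda$ gives the Gaussian kernel $\exp\big(-\int(1-\operatorname{Re}M_t)\,d\Lambda\big)$ used in [8].

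The number $M_{\mathbf t}(p,q)$ is the Hermitian inner product of the unit vectors $\bigotimes_jp^{1/2+it_j}$ and $\bigotimes_jq^{1/2+it_j}$. Hence, for $\mu\ge0$, $K_\mu$ is PSD and $\Delta_\mu$ is Euclidean. For complex $\mu$, absorbing the phase $d\mu/d|\mu|$ into the first feature shows that the matrices of $K_\mu$ are $\|\mu\|$-factorizable.

### 4.2 Positive Semi-definite Repair

The main theorem says that these constructions achieve everything that data-dependent ones can guarantee.

**Theorem 1 (sandwich theorem).** *Let $L\le U$ be regular.*

*(a) Every data set has a PSD matrix between $L$ and $U$ if and only if $L\le K_\mu\le U$ on $\mathcal S$ for some finite $\mu\ge0$.*

*(b) Every data set has a $C$-factorizable matrix between $L$ and $U$ if and only if $L\le K_\mu\le U$ on $\mathcal S$ for some complex $\mu$ with $\|\mu\|\le C$.*

*(c) Suppose $L(\delta)=U(\delta)=0$. Every data set has a Euclidean matrix between $L$ and $U$ if and only if $L\le\Delta_\mu\le U$ on $\mathcal S$ for some finite $\mu\ge0$.*

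Neither the bounds nor the constant $C$ are weakened in passing to the fixed kernel. The matrices for different data sets need not be related.

The theorem is unchanged if data sets consist of smooth, strictly positive densities on $[0,1]^d$. Indeed, a probability vector is a step density, and step densities can be smoothed so that ratios stay bounded and overlap measures converge. All three classes of matrices are closed, so the hypothesis passes to the limit.

Taking $L=U=F$, and then $L=F-e(F)$ and $U=F+e(F)$, gives two consequences.

**Corollary 2 (classification).** *A regular $F$ is PSD if and only if $F=K_\mu$ with $\mu\ge0$. It has bounded features if and only if $F=K_\mu$ with $\mu$ complex. In both cases the symmetric $\mu$ is unique. It is Euclidean if and only if $F=\Delta_\mu$ with $\mu\ge0$, and in that case it is bounded.*

**Corollary 3 (optimal repair).** *If $F$ is regular and $e(F)<\infty$, then*
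$$
e(F)=\min_{\mu\ge0}\ \sup_{\nu\in\mathcal S}|F(\nu)-K_\mu(\nu)|.
$$

The idea of the proof is to turn each distribution into a random probability vector, its *sketch*, using a shared Poisson process. Two sketches have almost the same divergences as the original pair. We apply the given repair once, to a large list of possible sketches, and average the repaired entry over the Poisson process. The average is always a spiral kernel, whatever the repair did. The length $n$ arises as the order in a Poisson chaos expansion, and the $t_j$ as Mellin frequencies.

### 4.3 Kernel Estimation

Let $X_{1:N}$ and $Y_{1:N'}$ be independent i.i.d. samples from $p$ and $q$. Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $X$'s, and $\rho_i'$ the corresponding distance among the $Y$'s. For complex $\beta$ with $0<\operatorname{Re}\beta<1$, put
$$
\widehat D(\beta)=\frac{\Gamma(k)^2}{\Gamma(k+\beta)\Gamma(k-\beta)}\cdot\frac1N\sum_{i=1}^NZ_i^\beta,\qquad Z_i=\frac{(N-1)\rho_i^d}{N'(\rho_i')^d}.
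$$
For real $\beta$ this is the estimator $\widehat D_{-\beta,\beta}$ of [1]. Let $\widehat M_t$ be the point of the closed unit disc nearest to $\widehat D(\frac12-it)$, and set $\widehat K_\mu=\operatorname{Re}\int\prod_j\widehat M_{t_j}\,d\mu$.

**Proposition 4 (consistency).** *Let $p,q$ be continuous and strictly positive on $[0,1]^d$, and fix $k\ge3$. For every finite $\mu$, $\widehat K_\mu\to K_\mu(p,q)$ in $L_2$ as $N,N'\to\infty$.*

When $\mu\ge0$, the limiting Gram matrix is PSD. Projecting its estimate therefore only corrects sampling error.

### 4.4 Uniformly Bounded Densities

Theorem 1 puts no common bound on the likelihood ratios in different data sets. It also excludes quantities such as $L_2$ distance, which depend on Lebesgue measure. A simpler sketch gives a weaker conclusion that covers both situations.

Fix $0<a<1<b$, and let $\mathcal P$ be the densities on $[0,1]^d$ with values in $[a,b]$. For this subsection only, let $L(p,q)$ and $U(p,q)$ be weakly continuous functions of the law of $(p(X),q(X))$, where $X$ is uniform. This includes all continuous functions of finitely many of the integrals $\int p^{1+\alpha}q^\beta$ considered in [1].

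**Proposition 5.** *Suppose every finite list in $\mathcal P$ has a PSD matrix between $L$ and $U$. For each $\eta>0$ there is a PSD kernel on $\mathcal P$, between $L-\eta$ and $U+\eta$, that is a polynomial in finitely many integrals $\int p^iq^j$ with integers $i,j\ge0$.*

## 5 Applications

### 5.1 Functions of Finitely Many Divergences

One might hope to obtain a PSD kernel by replacing the Gaussian with another transformation, or by combining several Rényi orders. The next theorem describes all the possibilities.

**Theorem 6.** *Let $F$ be regular.*

*(a) Suppose $F$ is a function of finitely many Rényi divergences, with orders in $(0,\infty)$ and arguments in either order. Then $F$ has bounded features if and only if $F=\sum_{n\ge0}c_nB^n$ with $\sum|c_n|<\infty$. It is PSD if and only if this holds with all $c_n\ge0$.*

*(b) Suppose $F$ is a nonconstant function of one $f$-divergence. Then $F$ is PSD if and only if, for some $c>0$, the kernel $1-cD_f$ is PSD and $F=\sum_nc_n(1-cD_f)^n$ with summable $c_n\ge0$.*

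Part (b) shows that no continuous transformation turns a non-Euclidean $f$-divergence into a nonconstant PSD kernel.

### 5.2 Gaussian–Rényi Kernels

For $\alpha,\sigma>0$, the symmetrized kernel of [1] is
$$
F_{\alpha,\sigma}(p,q)=\tfrac12\exp\Big(-\frac{R_\alpha(p\|q)^2}{2\sigma^2}\Big)+\tfrac12\exp\Big(-\frac{R_\alpha(q\|p)^2}{2\sigma^2}\Big).
$$
Its values lie in $[0,1]$, so the constant matrix gives $e(F_{\alpha,\sigma})\le1/2$.

**Theorem 7.** *Fix any $\sigma>0$.*

*(a) If $0<\alpha<1$, then $e(F_{\alpha,\sigma})>1/20$. The kernel does not have bounded features, but it is a uniform limit of kernels that do.*

*(b) If $\alpha\ge1$, then $e(F_{\alpha,\sigma})=1/2$. For every $C<\infty$ and $\varepsilon<1/2$, there is a data set on which no $C$-factorizable matrix is entrywise within $\varepsilon$ of $F_{\alpha,\sigma}$.*

*(c) As $\alpha\uparrow1$, $e(F_{\alpha,\sigma})\to1/2$.*

### 5.3 Euclidean Embedding

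Methods such as multidimensional scaling treat a dissimilarity as a squared distance. Define the *distortion* of $D_f$ as the infimum of the $c\ge1$ for which every data set has a Euclidean matrix between $D_f$ and $cD_f$.

**Theorem 8.** *(a) If the distortion of $D_f$ is finite, it is attained by $\int(1-\operatorname{Re}M_t)\,d\Lambda(t)$ for a finite positive measure $\Lambda$ on $\mathbb R$.*

*(b) For $0<\alpha<1$, the divergence $Q_\alpha=1-\frac12(A_\alpha+A_{1-\alpha})$ has distortion exactly $1/(4\alpha(1-\alpha))$. It is attained by the squared Hellinger distance $1-B$.*

Thus the embeddings of [5]–[8] are optimal even for $f$-divergences that they cannot represent exactly, and even against nonadditive, data-dependent competitors.

## 6 Discussion and Conclusion

We have shown that one family governs the exact and approximate Hilbert space representations of regular divergence kernels. Rényi integrals do generate every valid kernel of this type, provided their orders lie on the line $\operatorname{Re}\alpha=1/2$. For worst-case entrywise guarantees, seeing the data set before choosing a repair gives no advantage.

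These are worst-case statements. A particular data set may admit a much better repair, and a repair that changes the kernel substantially may still classify well. The optimal $\mu$ is obtained by compactness. Computing it efficiently, and bounding the size of a data set that nearly attains $e(F)$, are not addressed here.

## Appendix

### Coupled Poisson Processes

Given $\nu\in\mathcal S$, let $\Xi$ be a Poisson process on $\mathbb R\times(0,\infty)\times[0,1)$ with intensity $\nu(dx)\,dy\,du$. For each point $(x,y,u)$ put
$$
z=ye^{-x/2},\qquad z'=ye^{x/2}.
$$
Let $\Pi$ consist of the points $(z,u)$, and $\Pi'$ of the points $(z',u)$. Since $\int e^{\pm x/2}d\nu=1$, each is a unit-rate Poisson process on $(0,\infty)\times[0,1)$. Only their joint law depends on $\nu$.

We use the following identity [21, Theorem 1.1]. Let $\Xi$ be any Poisson process with $\sigma$-finite intensity $\lambda$. Write $\nabla_vf(\Xi)=f(\Xi+\delta_v)-f(\Xi)$, and put
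$$
T_nf(v_1,\dots,v_n)=\mathbb E\,\nabla_{v_1}\cdots\nabla_{v_n}f(\Xi),\qquad T_0f=\mathbb Ef(\Xi).
$$
For square-integrable $f$ and $g$, the functions $T_nf$ and $T_ng$ lie in $L_2(\lambda^{\otimes n})$, and
$$
\mathbb E\,f(\Xi)g(\Xi)=\sum_{n\ge0}\frac1{n!}\int T_nf\;T_ng\;d\lambda^{\otimes n}. \tag{2}
$$

**Lemma 9 (averages are spiral kernels).** *Let $\Phi,\Psi$ be measurable maps from point configurations on $(0,\infty)\times[0,1)$ to $\mathbb R^m$, with $\|\Phi\|^2,\|\Psi\|^2\le C$. There is a complex measure $\mu$ with $\|\mu\|\le C$ such that*
$$
\mathbb E\langle\Phi(\Pi),\Psi(\Pi')\rangle=K_\mu(\nu)\qquad\text{for every }\nu\in\mathcal S .
$$
*If $\Phi=\Psi$, then $\mu\ge0$.*

*Proof.* Let $\varphi_n=T_n\Phi$ and $\psi_n=T_n\Psi$, computed coordinatewise for the unit-rate process. They do not depend on $\nu$. By (2),
$$
\sum_n\|\varphi_n\|_2^2/n!\le C,\qquad\sum_n\|\psi_n\|_2^2/n!\le C. \tag{3}
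$$

Adding $(x,y,u)$ to $\Xi$ adds $(ye^{-x/2},u)$ to $\Pi$ and $(ye^{x/2},u)$ to $\Pi'$. Applying (2) to $\Xi$ therefore gives
$$
\mathbb E\langle\Phi(\Pi),\Psi(\Pi')\rangle=\sum_n\frac1{n!}\int I_n(\mathbf x)\,d\nu^{\otimes n}(\mathbf x),
$$
where, with products and exponentials taken coordinatewise,
$$
I_n(\mathbf x)=\iint\big\langle\varphi_n(\mathbf ye^{-\mathbf x/2},\mathbf u),\,\psi_n(\mathbf ye^{\mathbf x/2},\mathbf u)\big\rangle\,d\mathbf y\,d\mathbf u .
$$

Put $\tilde\varphi_n(\mathbf s,\mathbf u)=e^{(s_1+\dots+s_n)/2}\varphi_n(e^{\mathbf s},\mathbf u)$, and let $\hat\varphi_n$ be its unitary Fourier transform in $\mathbf s$. Both operations preserve the $L_2$ norm. Define $\tilde\psi_n$ and $\hat\psi_n$ in the same way. The substitution $\mathbf y=e^{\mathbf s}$ and Plancherel's theorem give
$$
I_n(\mathbf x)=\iint\big\langle\tilde\varphi_n(\mathbf s-\tfrac{\mathbf x}2,\mathbf u),\tilde\psi_n(\mathbf s+\tfrac{\mathbf x}2,\mathbf u)\big\rangle\,d\mathbf s\,d\mathbf u
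=\iint e^{i\mathbf t\cdot\mathbf x}\;\overline{\hat\varphi_n(\mathbf t,\mathbf u)}\cdot\hat\psi_n(\mathbf t,\mathbf u)\,d\mathbf u\,d\mathbf t .
$$

Let $\mu$ have density $\frac1{n!}\int\overline{\hat\varphi_n}\cdot\hat\psi_n\,d\mathbf u$ on $\mathbb R^n$, and mass $\langle\varphi_0,\psi_0\rangle$ at $n=0$. Then $\|\mu\|\le C$ by (3) and the Cauchy–Schwarz inequality, and $\mu\ge0$ if $\Phi=\Psi$. Since $\int e^{i\mathbf t\cdot\mathbf x}d\nu^{\otimes n}=M_{\mathbf t}(\nu)$, Fubini's theorem finishes the proof. ∎

### The Sketch

Fix $\kappa\in(0,1]$ and an integer $J\ge1$. Let
$$
w(z)=\kappa(1+z)^{-1-\kappa}.
$$
This is a probability density on $(0,\infty)$, and $w\le\kappa$. The sketch $S(\Pi)$ is built in three steps.

1. For $j=1,\dots,J$, let $a_j$ be the sum of $w(z)$ over the points $(z,u)\in\Pi$ with $u\in[\frac{j-1}J,\frac jJ)$.
2. Round each $a_j$ down to an integer power of $e^\kappa$.
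3. Normalize the resulting vector to sum to one.

Almost surely every cell contains points and the total weight is finite. So $S(\Pi)$ is a strictly positive probability vector, and it takes only countably many values.

**Lemma 10 (sketches preserve divergences).** *Let $\nu\in\mathcal S_R$, and let $\hat\nu$ be the overlap measure of $S(\Pi)$ and $S(\Pi')$. Then $\hat\nu\in\mathcal S_{4R+2}$ almost surely. For every regular $F$,*
$$
\lim_{\kappa\to0}\ \limsup_{J\to\infty}\ \mathbb E|F(\hat\nu)-F(\nu)|=0 .
$$

*Proof.* *Support.* Each point of $\Xi$ has $z'=ze^x$, so
$$
\ell:=\log\frac{w(z)}{w(z')}=(1+\kappa)\log\frac{1+ze^x}{1+z}\in[-2R,2R].
$$
Let $a$ and $a'$ be the vectors produced by step 1 from $\Pi$ and $\Pi'$. Then $|\log(a_j/a_j')|\le2R$. Rounding increases this bound by at most 1, and normalizing at most doubles it.

*Before grouping into cells.* Define
$$
\nu^\kappa=\sum_{\Xi}\sqrt{w(z)w(z')}\;\delta_\ell .
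$$
Let $g$ be bounded and Lipschitz. Campbell's formula and the substitution $y=ze^{x/2}$ give
$$
\mathbb E\int g\,d\nu^\kappa=\int\!\!\int_0^\infty e^{(x-\ell)/2}g(\ell)\,w(z)\,dz\,\nu(dx).
$$
The density $w$ gives mass at most $\kappa z_0$ to $(0,z_0]$. Also $\ell\to x$ as $\kappa\to0$ and $z\to\infty$, uniformly for $|x|\le R$. The mean therefore tends to $\int g\,d\nu$ as $\kappa\to0$. The variance is
$$
\iint w(z)w(z')g(\ell)^2\,dy\,\nu(dx)\le\kappa\|g\|_\infty^2 .
$$
Hence $\int g\,d\nu^\kappa\to\int g\,d\nu$ in probability. The totals $W=\sum w(z)$ and $W'=\sum w(z')$ have mean 1 and variance at most $\kappa$, so they tend to 1 in probability.

*Grouping.* Fix $\kappa$ and a realization with finite totals and distinct labels $u$. Define $\nu_{a,a'}$ by (1), although $a$ and $a'$ are not normalized. Given $\eta>0$, choose finitely many points that carry all but $\eta$ of both $W$ and $W'$.

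For large $J$ these points lie in different cells. The weight of the other points in those cells tends to zero, by dominated convergence. The remaining cells contribute mass at most $\eta$ to $\nu_{a,a'}$, by the Cauchy–Schwarz inequality. The unchosen points likewise contribute at most $\eta$ to $\nu^\kappa$. Thus $\int g\,d\nu_{a,a'}\to\int g\,d\nu^\kappa$ almost surely as $J\to\infty$.

*Rounding and normalizing.* Steps 2 and 3 together change each $\log a_j$ and $\log a_j'$ by at most
$$
\theta=\kappa+|\log W|+|\log W'|.
$$
So each atom of the overlap measure moves by at most $2\theta$, and its mass changes by a factor in $[e^{-\theta},e^\theta]$. Since $\hat\nu$ has mass at most 1,
$$
\Big|\int g\,d\hat\nu-\int g\,d\nu_{a,a'}\Big|\le(e^\theta-1)\|g\|_\infty+2\theta\operatorname{Lip}(g).
$$
The right side does not depend on $J$ and tends to zero in probability as $\kappa\to0$.

In the stated iterated limit, $\hat\nu$ therefore lies in any given weak neighborhood of $\nu$ with probability tending to one. The function $F$ is continuous and bounded on the compact set $\mathcal S_{4R+2}$, which proves the lemma. ∎

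### Proof of Theorem 1

The "if" directions were shown in Section 4.1.

*Parts (a) and (b).* In (a), put $C=U(\delta)$. Any PSD matrix between $L$ and $U$ is then $C$-factorizable with $a_i=b_i$. Let $\mathcal M$ be the set of complex measures on $\mathbb T$ with norm at most $C$, restricted to positive measures in case (a). It is weak\*-compact in the dual of $C_0(\mathbb T)$.

*Step 1: finitely many constraints.* Fix $\nu_1,\dots,\nu_r\in\mathcal S_R$ and $\eta>0$. Let $H\ge1$ bound $|L|$ and $|U|$ on $\mathcal S_{4R+2}$. By Lemma 10, choose $\kappa$ and then $J$ so that, for each $\nu\in\{\nu_1,\dots,\nu_r\}$,
$$
\mathbb E\,L(\hat\nu)\ge L(\nu)-\eta,\qquad\mathbb E\,U(\hat\nu)\le U(\nu)+\eta .
$$

The sketches $S(\Pi)$ and $S(\Pi')$ have the same law, and this law does not depend on $\nu$. Choose distinct vectors $p_1,\dots,p_T$ that carry probability at least $1-\eta/(2H)$ under it. They form a data set. The hypothesis supplies vectors $a_i,b_j\in\mathbb R^{2T}$, of squared norm at most $C$, such that $[\langle a_i,b_j\rangle]$ lies between $L$ and $U$.

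Set $\Phi=a_i$ and $\Psi=b_i$ on configurations whose sketch is $p_i$. Set both to zero on all other configurations. Outside an event of probability at most $\eta/H$,
$$
L(\hat\nu)\le\langle\Phi(\Pi),\Psi(\Pi')\rangle\le U(\hat\nu),
$$
and on that event the inner product is zero. Taking expectations and applying Lemma 9 gives $\mu\in\mathcal M$ with
$$
L(\nu)-2\eta\le K_\mu(\nu)\le U(\nu)+2\eta \tag{4}
$$
for $\nu=\nu_1,\dots,\nu_r$.

*Step 2: absolutely continuous $\nu$.* Suppose $\nu\in\mathcal S$ has a Lebesgue density. Then $\mathbf t\mapsto M_{\mathbf t}(\nu)$ belongs to $C_0(\mathbb T)$. It vanishes at infinity on each $\mathbb R^n$ by the Riemann–Lebesgue lemma, and it is bounded there by $B(\nu)^n$, which tends to zero.

Consequently (4) defines a weak\*-closed subset of $\mathcal M$ for each such $\nu$ and each $\eta>0$. By Step 1 these sets have the finite intersection property. Some $\mu\in\mathcal M$ therefore satisfies $L\le K_\mu\le U$ at every absolutely continuous $\nu\in\mathcal S$.

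*Step 3: all $\nu$.* Let $\omega_\epsilon\in\mathcal S$ be the appropriate multiple of Lebesgue measure on $[-\epsilon,\epsilon]$. For $\nu\in\mathcal S_R$ and $\epsilon\le1$, the convolution $\nu*\omega_\epsilon$ is absolutely continuous and lies in $\mathcal S_{R+1}$. It converges weakly to $\nu$ as $\epsilon\to0$. Since $L$, $K_\mu$ and $U$ are regular, the inequalities pass to the limit.

*Part (c).* Mass at $n=0$ does not affect $\Delta_\mu$. If $\mu\ge0$ has no such mass, then
$$
\|\mu\|(1-B)\le\Delta_\mu\le\|\mu\|(1+B). \tag{5}
$$

If $G$ is Euclidean and $s>0$, the Gaussian kernel matrix $[e^{-sG_{ij}}]$ is PSD. Part (a) thus gives $\mu_s\ge0$ with $e^{-sU}\le K_{\mu_s}\le e^{-sL}$. Evaluating at $\delta$ shows that $\|\mu_s\|=1$. Let $\mu_s'$ be the restriction of $\mu_s/s$ to $n\ge1$. Then
$$
\frac{1-e^{-sL}}s\le\Delta_{\mu_s'}=\frac{1-K_{\mu_s}}s\le U .
$$

Applying (5) at any $\nu\ne\delta$ shows that $\|\mu_s'\|$ is bounded. Along a sequence $s\to0$, we may assume that $\|\mu_s'\|\to c$ and that $\mu_s'\to\mu\ge0$ in the weak\* topology. As in Steps 2 and 3, $L\le c-K_\mu\le U$ holds at every absolutely continuous $\nu$, and hence on all of $\mathcal S$. Evaluating at $\delta$ gives $c=\|\mu\|$. ∎

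### Proofs of Uniqueness and Theorem 6

Let $\mu$ be symmetric, and put
$$
h_n(\mathbf x)=\int_{\mathbb R^n}e^{i\mathbf t\cdot\mathbf x}\,d\mu,\qquad P_n(\lambda)=\int h_n\,d\lambda^{\otimes n}.
$$
Each $h_n$ is real, bounded and symmetric in its arguments, and $K_\mu=\sum_nP_n$ on $\mathcal S$.

Let $\lambda\ge0$ be finitely supported. Take $r>0$ small enough that both numbers $m_\pm=1-r\int e^{\pm x/2}d\lambda$ are positive. For large $\xi$, the two equations $\int e^{\pm x/2}d\gamma_\xi=m_\pm$ have a unique solution $\gamma_\xi$ supported on $\{-\xi,\xi\}$. It is positive and has mass $O(e^{-\xi/2})$. Thus $r\lambda+\gamma_\xi\in\mathcal S$, and dominated convergence gives
$$
\lim_{\xi\to\infty}K_\mu(r\lambda+\gamma_\xi)=\sum_nr^nP_n(\lambda). \tag{6}
$$
So $K_\mu$ determines every $P_n(\lambda)$. It then determines $h_n$ by polarization, and $\mu$ by uniqueness of Fourier transforms. This proves the uniqueness in Corollary 2.

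Now suppose that $K_\mu(\nu)$ depends only on the integrals against $\nu$ of functions in a finite-dimensional space $V$ containing $e^{\pm x/2}$. Let $V_b$ be the subspace of bounded functions in $V$. We claim that
$$
h_n\in V_b^{\otimes n}. \tag{7}
$$

If $\lambda$ and $\lambda'$ give the same integrals on $V$, they have the same $\gamma_\xi$. By (6), $P_n(\lambda)=P_n(\lambda')$. Let $\tau$ be a finitely supported signed measure that annihilates $V$, and let the support of $\lambda$ contain that of $\tau$. Then $P_n(\lambda+s\tau)$ is constant for small $s$. Differentiating gives
$$
\int h_n\,d\big(\tau\otimes\lambda^{\otimes(n-1)}\big)=0 .
$$
The left side is a polynomial in the weights of $\lambda$ that vanishes on an open set. Its coefficients vanish, so $\int h_n(x,x_2,\dots,x_n)\,d\tau(x)=0$ for all $x_2,\dots,x_n$.

Since $\tau$ was arbitrary, $h_n(\cdot,x_2,\dots,x_n)$ lies in $V$. It is bounded, so it lies in $V_b$. The same holds in every variable, which proves (7).

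*Part (a).* By Corollary 2, a kernel with bounded features equals $K_\mu$, with $\mu\ge0$ if it is PSD. Take $V$ to be spanned by finitely many real exponentials together with $xe^{\pm x/2}$. Comparing growth at $\pm\infty$ shows that every bounded element of $V$ is constant. By (7), $h_n$ equals the constant $c_n=\mu(\mathbb R^n)$, so $F=\sum c_nB^n$. The converses hold because $B^n$ is a spiral kernel.

*Part (b).* Suppose $F=K_\mu$ with $\mu\ge0$. Take $V$ to be spanned by $e^{\pm x/2}$ and $g(x)=e^{-x/2}f(e^x)$. No nonzero combination of $e^{\pm x/2}$ is bounded, so $\dim V_b\le1$.

Since $F$ is nonconstant, $c_n=h_n(0)=\mu(\mathbb R^n)$ is positive for some $n\ge1$. By (7), $V_b$ is spanned by a function $h$ with $h(0)=1$, and $h_j=c_jh^{\otimes j}$ for all $j$. The function $h(x)=h_n(x,0,\dots,0)/c_n$ is the Fourier transform of a probability measure. Therefore $\nu\mapsto\int h\,d\nu$ is a PSD kernel, bounded above by $B$.

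Write $h=ae^{x/2}+be^{-x/2}-cg$. Evaluating at zero gives $a+b=1$, so $\int h\,d\nu=1-cD_f$. Since $cD_f\ge1-B$ and $D_f\ge0$, we have $c>0$. Hence $F=\sum_jc_j(1-cD_f)^j$. The converse follows from the Schur product theorem. ∎

### Proof of Theorem 7

Let
$$
\chi_x=\frac{\delta_x+\delta_{-x}}{2\cosh(x/2)}\in\mathcal S,\qquad\nu_{r,x}=r\delta+(1-r)\chi_x\quad(0<r\le1).
$$
These measures are even, so the two directions of each Rényi divergence agree on them. Write $F=F_{\alpha,\sigma}$.

*Part (a).* As $x\to\infty$, both $M_t(\nu_{r,x})$ and $A_\alpha(\nu_{r,x})$ tend to $r$. Put $c_n=\operatorname{Re}\mu(\mathbb R^n)$ and $b=1/(2\sigma^2(1-\alpha)^2)$. If $|F-K_\mu|\le\varepsilon$ on $\mathcal S$, then
$$
\Big|e^{-b\log^2r}-\sum_nc_nr^n\Big|\le\varepsilon\qquad(0<r\le1). \tag{8}
$$

Suppose $\mu\ge0$, and substitute $r=e^{-s/\sqrt b}$. The series becomes a convex function of $s\ge0$, and the first term becomes $e^{-s^2}$. Convexity at $s=0,\frac13,1$ gives
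$$
2\varepsilon\ge e^{-1/9}-\tfrac23-\tfrac13e^{-1}>\tfrac1{10}.
$$
Corollary 3 now gives $e(F)>1/20$.

If $F$ had bounded features, (8) would hold with $\varepsilon=0$ for a complex $\mu$. But $e^{-b\log^2r}$ is $o(r^n)$ for every $n$ as $r\to0$. All the $c_n$ would vanish, which is impossible.

For the approximation claim, note that the functions $K_\mu$ with complex $\mu$ form an algebra. Indeed, for symmetric measures, multiplication corresponds to concatenating sequences.

Given $\eta>0$, choose a smooth, compactly supported $g$ with $|e^{(\alpha-1/2)x}-g(x)|\le\eta\cosh(x/2)$. This is possible because $|\alpha-\frac12|<\frac12$. Then $|A_\alpha-\int g\,d\nu|\le\eta$ on $\mathcal S$, and $\int g\,d\nu$ belongs to the algebra by Fourier inversion. So $A_\alpha$ and $A_{1-\alpha}$ lie in its uniform closure.

The kernel $F$ extends to a continuous function of $(A_\alpha,A_{1-\alpha})\in[0,1]^2$. By the Weierstrass theorem it lies in that closure too.

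*Part (b).* Take $r=1-x^{-1/2}$ and let $x\to\infty$. Then $M_t(\nu_{r,x})\to1$, so $K_\mu(\nu_{r,x})\to K_\mu(\delta)$ for every complex $\mu$. On the other hand,
$$
R_\alpha(\nu_{r,x})\ge R_1(\nu_{r,x})=\sqrt x\,\tanh(x/2)\to\infty .
$$
Thus $F(\nu_{r,x})\to0$, while $F(\delta)=1$. It follows that $\sup|F-K_\mu|\ge1/2$. Both assertions now follow from Theorem 1.

*Part (c).* On a fixed data set, the distance from the Gram matrix to the PSD cone is continuous in $\alpha$. Its supremum over data sets is therefore lower semicontinuous. It equals $1/2$ at $\alpha=1$ and never exceeds $1/2$. ∎

### Proof of Theorem 8

Euclidean matrices form a closed set, so a finite distortion $c$ is itself feasible on every data set. By Theorem 1(c), there is a $\mu\ge0$, with no mass at $n=0$, such that $D_f\le\Delta_\mu\le cD_f$.

*Part (a).* Put $\nu_\eta=(1-\eta)\delta+\eta\nu$, so that $D_f(\nu_\eta)=\eta D_f(\nu)$. Then
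$$
D_f(\nu)\le\int\frac{1-\operatorname{Re}\prod_j\big(1-\eta(1-M_{t_j}(\nu))\big)}{\eta}\,d\mu\le cD_f(\nu).
$$
The integrand lies in $[0,2n]$. As $\eta\to0$ it tends to $\sum_j(1-\operatorname{Re}M_{t_j}(\nu))$, which is at least $n(1-B(\nu))$. Fatou's lemma, at any $\nu\ne\delta$, gives $\int n\,d\mu<\infty$. Dominated convergence then gives the claim with $\Lambda=\int\sum_j\delta_{t_j}\,d\mu$.

*Part (b).* Put $\beta=\alpha-\frac12$, so that $1-4\beta^2=4\alpha(1-\alpha)$. We have
$$
Q_\alpha=\int\big(\cosh\tfrac x2-\cosh\beta x\big)\,d\nu,\qquad 1-B=\int\big(\cosh\tfrac x2-1\big)\,d\nu .
$$
Comparing Taylor coefficients gives $0\le\cosh\beta x-1\le4\beta^2(\cosh\frac x2-1)$. Therefore
$$
Q_\alpha\le1-B\le Q_\alpha/(1-4\beta^2).
$$

Conversely, suppose $Q_\alpha\le\Delta_\mu\le cQ_\alpha$, and evaluate at $\chi_x$. As $x\to\infty$, we have $Q_\alpha\to1$ and $B\to0$, so (5) gives $\|\mu\|\ge1$. Then (5) also gives $1-B\le cQ_\alpha$. As $x\to0$, the ratio $Q_\alpha/(1-B)$ tends to $1-4\beta^2$. Hence $c\ge1/(1-4\beta^2)$. ∎

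### Proof of Proposition 4

We use the following case of [1, Theorem 3]. For $p,q$ as in the proposition, $k\ge3$ and real $\beta\in(0,1)$,
$$
\widehat D(\beta)\to\int p^{1-\beta}q^\beta\quad\text{in }L_2 .
$$
Every sequence of sample sizes thus has a subsequence along which, almost surely, this convergence holds at all rational $\beta\in(0,1)$.

The modulus of $N^{-1}\sum Z_i^\beta$ is at most $N^{-1}\sum Z_i^{\operatorname{Re}\beta}$, which is convex in $\operatorname{Re}\beta$. Along the subsequence, the holomorphic functions $\widehat D$ are therefore locally uniformly bounded on the strip $0<\operatorname{Re}\beta<1$. By Vitali's theorem they converge throughout the strip to $\int p^{1-\beta}q^\beta$.

In particular, $\widehat M_t\to M_t$ for all $t$. Dominated convergence gives $\widehat K_\mu\to K_\mu$ almost surely along the subsequence. So the full sequence converges in probability, and also in $L_2$ because $|\widehat K_\mu|\le\|\mu\|$. ∎

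### Proof of Proposition 5

For $v\in[a,b]^n$ with mean $\bar v$, define
$$
v^\circ=\begin{cases}a+(v-a)\dfrac{1-a}{\bar v-a},&\bar v\ge1,\\[2mm] b-(b-v)\dfrac{b-1}{b-\bar v},&\bar v<1.\end{cases}
$$
This vector lies in $[a,b]^n$, has mean one, and satisfies $\|v^\circ-v\|_\infty=O(|\bar v-1|)$. Read it as a step density on $n$ equal slabs of the cube.

Apply the hypothesis to the list of all $v^\circ$, where $v$ ranges over the grid $\{a+(b-a)l/n:0\le l\le n\}^n$. Write the resulting PSD matrix as $\langle\Phi(v),\Phi(v')\rangle$.

For general $v\in[a,b]^n$, let $\tilde v$ have independent coordinates
$$
\tilde v_j=a+\frac{b-a}n\operatorname{Bin}\Big(n,\frac{v_j-a}{b-a}\Big).
$$
Then $\bar\Phi(v)=\mathbb E\,\Phi(\tilde v)$ is a polynomial in $v$. With $X_1,\dots,X_n$ independent and uniform on the cube, put $v=(p(X_j))_j$ and $v'=(q(X_j))_j$, and define
$$
K(p,q)=\mathbb E\langle\bar\Phi(v),\bar\Phi(v')\rangle .
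$$
This kernel is PSD. Expanding the polynomials shows that it is a polynomial in the integrals $\int p^iq^j$.

Round $v$ and $v'$ independently. Then $K(p,q)$ lies between the expectations of $L$ and $U$ at the pair $(\tilde v^\circ,\tilde v'^{\,\circ})$. The joint law of the values of this pair is the empirical law of its $n$ coordinate pairs.

By variance bounds for the sampling and the rounding, each fixed mixed moment of that law differs from the corresponding moment of $(p(X),q(X))$ by $O(n^{-1/2})$ in mean. This bound is uniform over $p,q\in\mathcal P$. The laws on $[a,b]^2$ with both means equal to one form a compact set, whose topology is generated by these moments. Uniform continuity of $L$ and $U$ on this set gives $L-\eta\le K\le U+\eta$ for large $n$. ∎
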